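# The Cost of a Changepoint in Linear Bandits with Randomly Drawn Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several regret bounds for non-stationary linear bandits do not depend on the number of arms $K$. In experiments with randomly drawn features, however, regret has been observed to grow with $K$. We determine this dependence. For bounded log-concave features, parameters bounded away from zero and $D$ stationary periods of sufficient average length, we find the minimax regret up to universal constants. It is the sum of a detection cost and a relearning cost, both of order $D\log(T/D)$. A greedy algorithm attains it without any assumption on the sizes or spacing of the changes. For features uniform on a cube with a vertex at the origin, the minimax regret is *quadratic* in $K$. It is linear in $K$ if the changepoints are announced or the cube is centered. With one parameter per arm and a centered cube, it is exponential in $K$.

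## 1 Introduction

In a linear contextual bandit, the player sees a feature vector for each of $K$ arms, pulls one arm, and receives a noisy linear function of its features. The regression parameter is unknown. In applications such as recommendation it may also change abruptly, so the player has to notice each change and then learn the new parameter.

Ding, Hsieh and Sharpnack [5] address this with Multiscale-LinUCB, which reserves some rounds for a changepoint test. Its regret is $\tilde O(D\sqrt T)$ under a detectability assumption. Their experiments draw the features independently from the cube $[0,10]^p$. They remark that every algorithm they tried had regret growing about in proportion to $K$, even though the bounds for the baselines [4, 19] do not involve $K$. We ask whether this dependence is unavoidable, and what its true order is.

There is a reason to expect some dependence. Random features provide exploration for free, because the best arm differs from round to round. But the best of many arms lies in a thin cap of the feature set. A change that barely alters the rewards on this cap is hard to see, even when it moves the best arm elsewhere.

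In this paper we show that, in dimension $p\ge3$ and for long horizons, the minimax regret is of order
$$\Big(\kappa\,(D-1)+\frac ph\,D\Big)\log\frac TD .$$
Here $h$ is the smallest standard deviation of the best arm's mean reward over unit parameters. The quantity $\kappa$ is the largest ratio of regret to information for a player who keeps following an outdated parameter. Announcing the changepoints removes exactly the first term. We then compute both quantities for cubes and balls. For a rescaled version of the cube in [5], the coefficient of $D\log(T/D)$ is $K(K+p)\sqrt p$ whenever $D\ge2$. The change responsible for the $K^2$ is the first change of Scenario 1 in [5], run backwards.

**Related Works:** Guarantees for non-stationary linear and contextual bandits are typically polynomial in $T$. This includes the passive methods [4, 19, 13], the $\tilde O(\sqrt{DT})$ bound of Chen et al. [3], and the recent detection-based method of Gerogiannis et al. [9]. For two arms without features, $\sqrt T$ cannot be avoided [8]. The logarithmic bounds of Mukherjee and Maillard [18] assume that all arms change together.

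In stationary problems, it is well known that random features can make greedy play efficient [14, 1]. Goldenshluger and Zeevi [11] established the $\log T$ rate for two arms. Kim and Oh [15] proved polylogarithmic regret for a broad class of feature distributions. For tracking a changing mean, with no arms to choose, Gafni, Iyengar and Zeevi [7] obtained logarithmic regret per change without detectability assumptions. These are the closest results we know. None of them treats changepoints together with random arms, or gives the order of the regret in $K$.

Several of our tools are borrowed.

- The algorithm combines switching priors [12], experts that are active only on selected rounds [2], a fixed-point prediction as in defensive forecasting [22], and a second-order update as in MetaGrad [21].
- The reduction from regret to regression follows [6], and $\kappa$ is a relative of the information ratio [20].
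- The detection lower bound adapts the change-of-measure arguments of [16, 8].
- The relearning lower bound uses the van Trees inequality, as in [11].

## 2 Methodology

### 2.1 Problem Formulation

We consider the joint linear model with $K\ge2$ arms in dimension $p\ge2$. At time $t$ the player sees $x_{t,1},\dots,x_{t,K}$, pulls an arm with features $x_t$, and observes
$$y_t=\langle x_t,\theta_t\rangle+\epsilon_t .$$
The noise is independent standard Gaussian. Our upper bounds only need it to be conditionally 1-sub-Gaussian. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\langle x_{t,i},\theta_t\rangle-\langle x_t,\theta_t\rangle\Big).$$

We write $\mathbb B$ for the Euclidean unit ball. The letters $c,C$ denote positive universal constants that may change from line to line, and subscripts indicate any dependence. The symbol $\asymp$ means equality up to universal constant factors, unless stated otherwise.

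### 2.2 Piecewise-stationary Environment

**Assumption 1 (Random features).** The $x_{t,i}$ are independent draws from a log-concave density $\nu$, supported in $\mathbb B$, with covariance $\sigma^2I$. The mean of $\nu$ is arbitrary.

**Assumption 2 (Parameters).** The sequence $\theta_1,\dots,\theta_T$ is fixed in advance, has at most $D$ stationary periods, and takes values in $\Theta=\{\theta:1/2\le\|\theta\|\le1\}$.

Changes may be arbitrarily faint and arbitrarily close together. Put $n=T/D$. Let $R^*(T,D)$ be the minimax regret over such sequences, for policies that may know $\nu$, $T$ and $D$.

Let $X_1,\dots,X_K$ be independent draws from $\nu$, and let $X_\phi$ be the one maximizing $\langle\cdot,\phi\rangle$. Define
$$\Delta(\phi,\theta)=\mathbb E\langle X_\theta-X_\phi,\theta\rangle,\qquad J(\phi,\theta)=\mathbb E\langle X_\phi,\theta-\phi\rangle^2 .$$
A player who follows $\phi$ when the truth is $\theta$ loses $\Delta$ per round. That player gains Kullback–Leibler information $J/2$ per round against $\phi$.

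For a unit vector $u$, let $h(u)$ be the standard deviation of $\langle X_u,u\rangle$. The two quantities that govern the regret are
$$\kappa=\sup_{\phi\ne\theta\in\Theta}\frac{\Delta(\phi,\theta)}{J(\phi,\theta)},\qquad h=\min_{\|u\|=1}h(u).$$
We write $\bar\kappa\ge\kappa$ for the same supremum with $\phi$ allowed to range over $1/4\le\|\phi\|\le1$.

### 2.3 Proposed Algorithm: Multiscale-Greedy

A standard switching forecaster has total squared error of order $pD\log n$. Multiplying this by the worst regret-to-information ratio gives about $\kappa pD\log n$, which can be too large by a factor $p$. To avoid the loss, we control the errors above each scale $\rho$ separately. We use experts that stay silent unless they disagree with the current estimate by more than $\rho$.

Let $\operatorname{ramp}(z)=\min\{1,(z-1)_+\}$. At time $t$, each expert $e$ has a proposal $\psi_{t,e}\in\mathbb B$ and an activity level $\chi_{t,e}(\phi)\in[0,1]$. For every $k\ge1$, with $\rho=2^{-k}$, there are two kinds of experts.

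**Path experts.** Fix a $\rho^2$-net $N_k\subset\mathbb B$ of size at most $(3/\rho^2)^p$. Every sequence $\psi_1,\dots,\psi_T$ in $N_k$ is an expert, with
$$\chi_t(\phi)=\operatorname{ramp}(\|\psi_t-\phi\|/\rho).$$
If the sequence has $d$ constant pieces, its initial weight is $2^{-k-1-d}\binom{T-1}{d-1}^{-1}|N_k|^{-d}$.

**One gradient expert.** It has initial weight $2^{-k-1}$ and activity $\chi_t(\phi)=\operatorname{ramp}(\operatorname{dist}(\phi,\Theta)/\rho)$. It starts at $\psi_1=0$ and updates by
$$\psi_{t+1}=\operatorname{Proj}_{\mathbb B}\big(\psi_t+\rho^5\chi_t(\phi_t)(y_t-\langle x_t,\psi_t\rangle)x_t\big).$$
Its role is to keep the estimate $\phi_t$ close to the non-convex set $\Theta$.

The initial weights $w_1(e)$ sum to at most one.

> **Algorithm 1: Multiscale-Greedy.** Input: $T$. For $t=1,\dots,T$:
>
> 1. Before seeing the features, choose $\phi_t\in\mathbb B$ such that
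> $$\sum_e w_t(e)\,\chi_{t,e}(\phi_t)\,(\psi_{t,e}-\phi_t)=0.\tag{1}$$
> 2. If $\|\phi_t\|\ge1/4$, pull the arm maximizing $\langle x_{t,i},\phi_t\rangle$. Otherwise pull arm 1.
> 3. With $b_{t,e}=\chi_{t,e}(\phi_t)\langle x_t,\psi_{t,e}-\phi_t\rangle$, set
> $$w_{t+1}(e)=w_t(e)\exp\Big(\tfrac19\big[b_{t,e}(y_t-\langle x_t,\phi_t\rangle)-\tfrac12b_{t,e}^2\big]\Big).$$

Equation (1) always has a solution. The weights remain summable, and the map
$$\phi\mapsto\phi+\frac{\sum_ew_t(e)\chi_{t,e}(\phi)(\psi_{t,e}-\phi)}{\sum_ew_t(e)}$$
sends $\mathbb B$ continuously into itself, so Brouwer's theorem applies. We take the lexicographically smallest solution.

The algorithm does not know $D$ or $\nu$. It is not computationally efficient.

## 3 Analysis

All proofs are in the appendix. Throughout, $\ell=\sigma/(4K)$. The first lemma gives crude bounds on diversity and margins.

**Lemma 1.** *Let $\|\phi\|\ge1/4$.*

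1. *$\operatorname{Var}\langle X_\phi,v\rangle\ge\ell^2\|v\|^2$ for every $v$. In particular, $h\ge\ell$.*
2. *The two largest scores $\langle X_i,\phi\rangle$ are within $s$ of each other with probability at most $s/\ell$.*
3. *A rule with expected one-round regret $r$ under $\phi$ differs from $X_\phi$ with probability at most $2\sqrt{r/\ell}$. Also, $\mathbb P(X_\phi\ne X_{\phi'})\le2\|\phi-\phi'\|/\ell$.*

*Consequently $\Delta$, $J$ and $\operatorname{Cov}(X_\phi)$ are continuous on this range, and $0<\kappa\le\bar\kappa\le4/\ell^3$.*

The next lemma gives the exact order of the regret of a small error. Its constants do not depend on $p$, $K$ or $\nu$.

**Lemma 2.** *There is a universal $\varepsilon_0>0$ with the following property. For $\phi\neq0$ and $v\in\mathbb R^p$, put*
$$H=\operatorname{sd}\langle X_\phi,\phi\rangle,\qquad s=\operatorname{sd}\langle X_\phi,v\rangle,\qquad s_\perp=\min_{\beta\in\mathbb R}\operatorname{sd}\langle X_\phi,v-\beta\phi\rangle .$$
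*If $s\le\varepsilon_0H$, then $\Delta(\phi,\phi+v)\asymp s_\perp^2/H$.*

Since $s_\perp^2\le J$ and $H\ge\|\phi\|h$, it follows that
$$\Delta(\phi,\phi+v)\le CJ(\phi,\phi+v)/h\qquad\text{if }\|\phi\|\ge1/4\text{ and }s\le\varepsilon_0H.\tag{2}$$

Let $\mathcal F_{t-1}$ be the history before round $t$, and let $J_t=\mathbb E[\langle x_t,\theta_t-\phi_t\rangle^2\mid\mathcal F_{t-1}]$. The following lemma shows that errors above a fixed scale do not incur the term $p\log n$.

**Lemma 3.** *For every $\rho=2^{-k}\le\ell/4$, Algorithm 1 satisfies*

1. $\mathbb E\sum_tJ_t\,\mathbf 1\{\|\phi_t-\theta_t\|\ge3\rho\}\le C(D-1)\log(2n)+CDp\log(1/\rho)$;
2. $\mathbb E\,\#\{t:\operatorname{dist}(\phi_t,\Theta)\ge2\rho\}\le CD\rho^{-9}$.

We now state the two lower bounds. They apply to every policy, including policies that explore deliberately.

**Lemma 4 (Detection).** *Let $\phi\ne\theta$ lie in $\Theta$, and write $\Delta=\Delta(\phi,\theta)$ and $J=J(\phi,\theta)$. If $D\ge2$ and $n\ge(C/(\ell J))^{16}$, then*
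$$R^*(T,D)\ge\lfloor D/2\rfloor\Big(c\,\frac\Delta J\log n-1\Big).$$

**Lemma 5 (Relearning).** *Let $p\ge3$, and let $n$ be sufficiently large in terms of $\nu$ and $K$. Then every policy has worst-case regret at least $c(p/h)D\log n$, even if it is told the changepoints in advance.*

Together, these lemmas give the main results.

**Theorem 1.** *Under Assumptions 1 and 2, if $n\ge16K/\sigma$, then Multiscale-Greedy satisfies both*
$$R(T)\le C(\bar\kappa+\sigma^{-2})\,pD\log n\tag{3}$$
*and*
$$R(T)\le C\Big(\kappa(D-1)+\frac phD\Big)\log n+C_{\nu,K}\,D.\tag{4}$$

**Theorem 2.** *Let $p\ge3$. There is $n_0=n_0(\nu,K)$ such that, whenever $T/D\ge n_0$,*
$$R^*(T,D)\asymp\Big(\kappa(D-1)+\frac phD\Big)\log\frac TD .$$

## 4 Extensions

### 4.1 Announced Changepoints

Let $R^{\rm known}(T,D)$ be the minimax regret when the changepoints, but not the parameters, are given in advance.

**Theorem 3.** *Let $p\ge3$. For $T/D\ge n_0(\nu,K)$,*
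$$R^{\rm known}(T,D)\asymp\frac ph\,D\log\frac TD .$$

Thus not knowing the changepoints multiplies the regret by a factor of order $1+\kappa h/p$ when $D\geq 2$.

### 4.2 Disjoint Linear Models

In the main model of [5], arm $i$ has its own parameter $\theta_{t,i}$ and mean reward $\langle x_{t,i},\theta_{t,i}\rangle$. Suppose that each $\theta_{t,i}$ lies in $\Theta$, and that the vector of all $K$ parameters has at most $D$ stationary periods. With centered features, every arm is the best one now and then. The regret is therefore still logarithmic, but its constant is much larger.

**Theorem 4.** *Let $\lambda=p^{-1/2}$, and let $\nu$ be uniform on $[-\lambda/2,\lambda/2]^p$. If $D\ge2$ and $n\ge e^{C_pK}$, then the minimax regret of the disjoint model lies between*
$$c_p(5/4)^KD\log n\qquad\text{and}\qquad e^{C_pK}D\log n .$$

## 5 Dependence on the Number of Arms

We return to the joint model and evaluate the bounds for four uniform distributions. As above, $\lambda=p^{-1/2}$.

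**Theorem 5.** *For fixed $p\ge2$, the following orders hold with constants depending only on $p$.*

| Support of $\nu$ | $1/h$ | $\kappa$ and $\bar\kappa$ |
|---|---|---|
| Positive cube $[0,\lambda]^p$ | $K$ | $K^2$ |
| Centered cube $[-\lambda/2,\lambda/2]^p$ | $K$ | $K$ |
| Ball of radius $1/2$ centered at $e_1/2$ | $K^{2/(p+1)}$ | $K^{4/(p+1)}$ |
| Ball of radius $1/2$ centered at $0$ | $K^{2/(p+1)}$ | $K^{2/(p+1)}$ |

*In all four cases, $R^*(T,D)$ is of order $\kappa D\log n$ as soon as $D\ge2$ and $n\ge K^{C_p}$.*

*For $p\ge3$, $D\ge2$ and $n\ge n_0$, the following hold with universal constants:*
$$\frac{R^*(T,D)}{D\log n}\asymp\begin{cases}K(K+p)\sqrt p&\text{for the positive cube},\\ Kp^{3/2}&\text{for the centered cube},\end{cases}\qquad \frac{R^{\rm known}(T,D)}{D\log n}\asymp Kp^{3/2}\ \text{ for both}.$$

The quadratic rate has a simple cause. Under $\theta=-e_1$, the best arm in the positive cube has first coordinate of order $1/K$. If the parameter flips to $e_1$, that arm becomes the worst one, but its mean reward moves by only $O(1/K)$. Noticing the flip takes of order $K^2\log n$ rounds, and each of them costs a constant.

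**Remark 1.** The proof also shows that $\kappa\le C/h^2$ for every $\nu$ satisfying Assumption 1. In fixed dimension, hiding the changepoints can therefore at most square the coefficient of $D\log n$. The first and third rows of the table show that this can happen.

**Remark 2.** These are worst-case statements. Scenario 4 of [5] draws the parameters at random and uses four arms, so its roughly linear growth does not conflict with Theorem 5.

## 6 Conclusion

With randomly drawn arms, the cost of a changepoint is logarithmic in the horizon, and the geometry of the features determines how it grows with the number of arms. Depending on the model, this growth is sublinear, linear, quadratic or exponential.

Two limitations remain. The algorithm is inefficient, and the threshold $n_0$ for the bounds with universal constants is not explicit. For the examples in fixed dimension, the order of $R^*$ already holds at horizons polynomial in $K$.

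## A Proofs for the Joint Linear Model

Products, marginals and distribution functions of log-concave densities are log-concave. We also use three standard facts about densities on $\mathbb R^d$ with $d\le2$.

**(F1)** A log-concave density with mean zero and identity covariance is at least $c$ on the ball of radius $1/9$. For $d=1$ it is at most $1$ everywhere. See [17, Lemma 5.5 and Theorem 5.14].

**(F2)** A log-concave density $q$ that is at least $c_0$ on a ball of radius $r$ about the origin satisfies $q(z)\le Ce^{-c\|z\|}$, with constants depending only on $c_0$ and $r$.

Indeed, $q\ge\sqrt{c_0q(z)}$ on the ball of radius $r/2$ about $z/2$, so $q$ is bounded. If $q(z)\ge c_0/e$, then $q\ge c_0/e$ on the convex hull of $z$ and the original ball, so $\|z\|$ is bounded. Log-concavity along rays then gives the decay.

**(F3)** A density bounded by $M$ has covariance determinant at least $c/M^2$. For $d=1$, its variance is at least $1/(12M^2)$.

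### A.1 Proof of Lemma 1

The law of $X_\phi$ is at most $K\nu$. By (F1), $\langle X_\phi,v\rangle$ has density at most $K/(\sigma\|v\|)$, and (F3) gives part 1.

Each score has density at most $4/\sigma$ and is independent of the others. It therefore exceeds their maximum by an amount in $[0,s]$ with probability at most $4s/\sigma$. Summing over the arms gives part 2.

If a rule differs from $X_\phi$, then either the two best scores are within $s$, or the rule has regret above $s$. This has probability at most $s/\ell+r/s$, and optimizing over $s$ gives the first claim of part 3. If $X_{\phi'}\ne X_\phi$, the two best scores are within $2\|\phi-\phi'\|$, which gives the second claim and continuity.

Finally, $\langle X_\theta-X_\phi,\theta\rangle\le\langle X_\theta-X_\phi,\theta-\phi\rangle$. Hence $\Delta\le4\|\theta-\phi\|^2/\ell\le4J/\ell^3$. Also $\Delta(-\theta,\theta)>0$, so $\kappa>0$. ∎

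### A.2 Proof of Lemma 2

Write $v=\beta\phi+v'$, with $\langle X_\phi,v'\rangle$ uncorrelated with $\langle X_\phi,\phi\rangle$. Then $|\beta|\le s/H\le\varepsilon_0\le1/2$. If $v'=0$, both sides of the claim vanish.

Otherwise, center and scale the pairs $(\langle X_i,\phi\rangle,\langle X_i,v'\rangle)$ into pairs $(A_i,B_i)$, so that the pair $(A_*,B_*)$ with the largest first coordinate has mean zero and identity covariance. Then
$$\Delta(\phi,\phi+v)=(1+\beta)H\,\delta(\varepsilon),\qquad\varepsilon=\frac{s_\perp}{(1+\beta)H}\le2\varepsilon_0,$$
where
$$\delta(\varepsilon)=\mathbb E\Big[\max_i(A_i+\varepsilon B_i)-(A_*+\varepsilon B_*)\Big].$$
It suffices to prove that $\delta(\varepsilon)\asymp\varepsilon^2$.

Let $f$ be the density of $(A_i,B_i)$ and $G$ the distribution function of $A_i$. Write $z=(a,b)$ and $z'=(a',b')$, and put $r=1/18$. The density of $(A_*,B_*)$ is $Kf(z)G(a)^{K-1}$, which is log-concave. By (F1), $G(-r)^K=\mathbb P(A_*\le-r)\ge c$. Combining this with (F1) and (F2) gives
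$$Kf(z)\ge c\ \ \text{for }\|z\|\le r,\qquad Kf(z)\le Ce^{-c|b|}\ \ \text{for }a\ge-r.\tag{5}$$

*Lower bound.* The best and second-best pairs have joint density $K(K-1)f(z)f(z')G(a')^{K-2}$ on $\{a'<a\}$. This density is at least $c$ on the region
$$|a|\le r/4,\qquad 0<a-a'\le\varepsilon r/4,\qquad -b,\,b'\in[r/4,r/2].$$
The region has volume at least $c\varepsilon$. On it, switching to the second-best pair gains at least $\varepsilon r/4$. Hence $\delta(\varepsilon)\ge c\varepsilon^2$.

*Upper bound.* Summing the possible gains over all arms other than the best,
$$\delta(\varepsilon)\le\iint_{a'<a}K^2f(z)f(z')G(a)^{K-2}\big(\varepsilon(b'-b)-(a-a')\big)_+\,dz\,dz'.\tag{6}$$
We need three estimates.

First, for all $z'$,
$$Kf(z')\le Ce^{C|a'|-c|b'|}.\tag{7}$$
For $a'\ge-r$ this follows from (5). For $a'<-r$, put $\tau=r/|a'|$. Log-concavity gives $f(z')\le f(0)\,(f(\tau z')/f(0))^{1/\tau}$, and we apply (5) at $0$ and $\tau z'$.

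Second, $q(z)=\frac K2f(z)G(a)^{K/2-1}$ is a log-concave probability density that is at least $c$ on $\{\|z\|\le r\}$. By (F2),
$$q(z)\le Ce^{-c|a|-c|b|}.\tag{8}$$

Third, for $a'<a$,
$$Kf(z')G(a)^{K/2-1}\le Ce^{C(a-a')}.\tag{9}$$
For $a>0$, this follows from (5) if $a'\ge0$, and from (7) if $a'<0$. For $a\le0$, put $\tau=(a-a')/(r-a')$. The point $z''=(1-\tau)z'+\tau(r,0)$ has first coordinate $a$. Log-concavity, (5) and (7) give
$$Kf(z')\le Kf(z'')\Big(\frac{f(z')}{f(r,0)}\Big)^{\tau}\le Kf(z'')\,Ce^{C\tau|a'|}.$$
Since $\tau|a'|\le a-a'$, multiplying by $G(a)^{K/2-1}$ and using (8) at $z''$ proves (9).

The left side of (9) is bounded by the right sides of both (7) and (9). Take their geometric mean with a small universal exponent on (7), and multiply by $2q(z)$. Using $|a'|\le|a|+(a-a')$, we get
$$K^2f(z)f(z')G(a)^{K-2}\le C\exp\big(-c(|a|+|b|+|b'|)+C(a-a')\big).$$
Where the integrand of (6) is nonzero, $a-a'\le\varepsilon(|b|+|b'|)$. So for small $\varepsilon_0$, the last term in the exponent is absorbed by the others. Integrating over $a'$ then produces a factor at most $\varepsilon^2(b'-b)^2/2$, and the remaining integral is bounded by a universal constant. ∎

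### A.3 Proof of Lemma 3

Put $\eta=1/9$ and $\delta_t=\langle x_t,\theta_t-\phi_t\rangle$. Both $|\delta_t|$ and $|b_{t,e}|$ are at most $2$. Given the past and $x_t$, the update factor of an expert with $b=b_{t,e}$ has expectation at most
$$\exp\big(\eta b\delta_t+\tfrac12\eta^2b^2-\tfrac12\eta b^2\big)\le\exp\big(\eta b\delta_t-(\eta b\delta_t)^2\big)\le1+\eta b\delta_t .$$
The last step uses $e^{z-z^2}\le1+z$ for $z\ge-1/2$.

By (1), $\sum_ew_t(e)b_{t,e}=0$, so the total weight is a supermartingale. Jensen's inequality then gives $\mathbb E\log w_{T+1}(e)\le0$ for each $e$.

Fix an expert. Write $\chi_t=\chi_{t,e}(\phi_t)$, which is $\mathcal F_{t-1}$-measurable, and $E_t=\langle x_t,\theta_t-\psi_t\rangle^2$. Since $\chi_t^2\le\chi_t$, we have $b\delta_t-b^2/2\ge\chi_t(\delta_t^2-E_t)/2$. Therefore
$$\mathbb E\sum_t\chi_t(J_t-E_t)\le18\log\frac1{w_1(e)}.\tag{10}$$
Also $J_t\ge\ell^2\|\phi_t-\theta_t\|^2$ in every round. This is Lemma 1 for greedy rounds, and follows from $\sigma\ge\ell$ when arm 1 is pulled by default.

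*Part 1.* Take the path expert at scale $\rho$ that rounds $\theta_t$ to $N_k$. It has at most $D$ pieces, and $E_t\le\rho^4$.

If $\chi_t>0$, then $\|\phi_t-\theta_t\|\ge\rho/2$. So $J_t\ge\ell^2\rho^2/4\ge4\rho^4$, and hence $J_t-E_t\ge J_t/2$. If $\|\phi_t-\theta_t\|\ge3\rho$, then $\chi_t=1$. Finally,
$$\log\frac1{w_1(e)}\le C(D-1)\log(2n)+CDp\log(1/\rho).$$
The claim follows from (10).

*Part 2.* Take the gradient expert at scale $\rho$, and put $\gamma=\rho^5$. Expanding the square and using that projection is nonexpansive,
$$\mathbb E\|\psi_{t+1}-\theta_t\|^2\le\mathbb E\big[\|\psi_t-\theta_t\|^2-2\gamma\chi_tE_t+5\gamma^2\chi_t\big].$$
Telescoping within each stationary period gives
$$\mathbb E\sum_t\chi_tE_t\le\frac{2D}\gamma+\frac52\gamma\,\mathbb E\sum_t\chi_t .$$
If $\chi_t>0$, then $\|\phi_t-\theta_t\|\ge\rho$, so $J_t\ge16\rho^4$. Substituting into (10) gives $\mathbb E\sum_t\chi_t\le CD\rho^{-9}$. Every round counted in part 2 has $\chi_t=1$. ∎

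### A.4 Proof of Theorem 1

Apply Lemma 3(1) with dyadic $\rho\in(1/(2n),1/n]$. The rounds it does not cover have $J_t\le9\rho^2$, so
$$\mathbb E\sum_tJ_t\le CpD\log n.\tag{11}$$
If $\|\phi_t\|\ge1/4$, the conditional regret of round $t$ is at most $\bar\kappa J_t$. Otherwise it is at most $2$, while $J_t\ge\sigma^2/16$. This proves (3).

For (4), fix a dyadic $\rho_1$ with $3\rho_1\le\varepsilon_0\ell/4$. The ratio $\Delta/J$ is continuous on the compact set
$$\{(\phi,\theta):1/4\le\|\phi\|\le1,\ \theta\in\Theta,\ \|\phi-\theta\|\ge3\rho_1\}.$$
Hence there is a dyadic $\rho_2\le\rho_1$, depending only on $\nu$ and $K$, such that $\Delta/J\le2\kappa$ at all points of this set with $\operatorname{dist}(\phi,\Theta)\le2\rho_2$. We split the rounds into three groups.

- **Rounds with $\|\phi_t-\theta_t\|<3\rho_1$.** Here $\|\phi_t\|\ge1/4$ and $s\le3\rho_1\le\varepsilon_0H$. By (2) and (11), these rounds cost at most $C(p/h)D\log n$.
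- **Other rounds with $\operatorname{dist}(\phi_t,\Theta)<2\rho_2$.** Each costs at most $2\kappa J_t$. By Lemma 3(1), the total is at most $C\kappa(D-1)\log n+C\kappa Dp\log(1/\rho_1)$.
- **All remaining rounds.** By Lemma 3(2), they cost at most $CD\rho_2^{-9}$.

Adding the three bounds gives (4). ∎

### A.5 Proof of Lemma 4

Use $\lfloor D/2\rfloor$ blocks of length $N=\lfloor n\rfloor$, and keep the parameter fixed after the last block. In each block, mark $M=\lfloor N/L\rfloor$ consecutive windows of length
$$L=\Big\lfloor\frac{\log N}{16J}\Big\rfloor.$$
Independently in each block, the parameter starts at $\phi$. With probability $1/2$ it stays there. Otherwise it switches to $\theta$ at the start of a uniformly chosen window. There are at most $D$ stationary periods.

Earlier blocks can be regarded as internal randomness of the policy, so it suffices to study one block. The hypothesis on $n$, together with $J\le4$ and $\Delta\le2$, ensures that
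$$\log N\ge64,\qquad L\ge\frac{\log N}{32J},\qquad\frac{8L}{\sqrt\ell}\le N^{1/8},\qquad\frac\Delta J\log N\le N^{1/4}.$$

Let $P_0$ be the law with no switch, and $P_j$ the law with a switch at window $j$. Let $r_t$ be the expected regret of round $t$ under $P_0$. If $\sum_tr_t\ge N^{1/4}$, the block already has the required Bayes regret, so assume otherwise.

Call a pull a *deviation* if it is not the best arm for $\phi$. Let $F_j$ be the event that window $j$ contains a deviation. By Lemma 1(3) and Cauchy–Schwarz,
$$\frac1M\sum_jP_0(F_j)\le\frac{2L}N\cdot2\sqrt{\frac{N\sum_tr_t}{\ell}}\le\frac12N^{-1/4}.$$
So at least half of the windows have $P_0(F_j)\le N^{-1/4}$. Fix one of them.

Stop the process at the first deviation in this window, before its reward is observed, or at the end of the window if there is no deviation. The stopped history determines $F_j$. Every reward it contains from the window comes from the best arm for $\phi$. The Kullback–Leibler divergence of $P_j$ from $P_0$ on this history is therefore at most $LJ/2$. By data processing,
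$$P_j(F_j)\log\frac1{P_0(F_j)}\le\frac{LJ}2+\log2,$$
which gives $P_j(F_j)\le1/4$.

Let $Z_t\in[0,2]$ be the regret under $\theta$ of the best arm for $\phi$ in round $t$. It has mean $\Delta$ and is independent of the past. The regret in the window is at least
$$\sum_tZ_t\,\mathbf 1\{\text{no deviation in the window before }t\}-2\cdot\mathbf 1_{F_j}.$$
Its $P_j$-expectation is at least $\frac34L\Delta-\frac12$. The prior places a switch at such a window with probability at least $1/4$. Summing over the blocks proves the lemma. ∎

### A.6 Proof of Lemma 5

We draw independent parameters on $D$ periods of length $N=\lfloor n\rfloor$. As before, it suffices to study one period. All asymptotic notation below refers to $N\to\infty$ with $\nu$ and $K$ fixed, and is uniform over policies.

Let $u$ attain $h$, and put $\Sigma=\operatorname{Cov}(X_u)$ and $q=p-2$. Choose a $p\times q$ matrix $Q$ such that
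$$Q^\top\Sigma Q=I,\qquad Q^\top\Sigma u=0,\qquad Q^\top\mathbb EX_u=0.$$
Then $\mathbb E\|Q^\top X_u\|^2=q$, and $\|Q\|\le1/\ell$ by Lemma 1.

Set $\theta=\frac34u+Qz$. The coordinates of $z$ are independent with density $\omega^{-1}\cos^2(\pi z/(2\omega))$ on $[-\omega,\omega]$, where $\omega=N^{-1/4}$. For large $N$, we have $\theta\in\Theta$. Let $r_t$ be the Bayes regret of round $t$. We may assume that $\sum_tr_t\le N^{1/4}$, since otherwise the claim holds for large $N$.

Let $\hat z_t=\mathbb E[z\mid\mathcal F_{t-1}]$ and $\hat\theta_t=\frac34u+Q\hat z_t$. Greedy play for $\hat\theta_t$ maximizes the posterior expected reward, so $r_t\ge\mathbb E\Delta(\hat\theta_t,\theta)$.

Apply Lemma 2 with $\phi=\hat\theta_t$ and $v=Q(z-\hat z_t)$. Since $\phi\to\frac34u$ uniformly and $\operatorname{Cov}(X_\phi)$ is continuous, for large $N$ we have
$$H\le h,\qquad s\le\varepsilon_0H,\qquad s_\perp^2\ge\tfrac12\|z-\hat z_t\|^2.$$
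Thus
$$r_t\ge\frac ch\,\mathbb E\|z-\hat z_t\|^2.\tag{12}$$

The van Trees inequality [10] bounds the Bayes squared error in dimension $q$ from below. The bound is $q^2$ divided by the sum of the traces of the expected Fisher information and the prior information. The policy's factors in the likelihood do not depend on $z$, so here it reads
$$\mathbb E\|z-\hat z_t\|^2\ge\frac{q^2}{\sum_{s<t}\mathbb E\|Q^\top x_s\|^2+q\pi^2/\omega^2}.$$

By Lemma 1(3), $x_s$ differs from the best arm for $u$ with probability at most $2\sqrt{r_s/\ell}+O(\omega)$. Hence the denominator is at most
$$qt+O\big(t^{1/2}N^{1/8}+tN^{-1/4}+N^{1/2}\big).$$
For large $N$ and all $t\ge N^{3/4}$, this is at most $2qt$. Summing (12) over these $t$ gives $\sum_tr_t\ge c(q/h)\log N$. Finally, $q\ge p/3$. ∎

### A.7 Proofs of Theorems 2 and 3

For Theorem 2, the last term of (4) is absorbed when $n$ is large. The lower bound follows from Lemma 5 and, when $D\ge2$, from Lemma 4 applied to a fixed pair with $\Delta/J\ge\kappa/2$.

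For Theorem 3, the lower bound is Lemma 5. For the upper bound, run Algorithm 1 afresh on each announced period. By (4) with $D=1$, a period of length $S$ costs at most $C(p/h)\log S+C_{\nu,K}$. Periods shorter than $16K/\sigma$ are covered by the additive constant. By concavity, the logarithms of the lengths sum to at most $D\log n$ when $n\ge e$. ∎

## B Proof of Theorem 4

Stack the parameters into a vector in $\mathbb B^K\subset\mathbb R^{Kp}$, and place the features of arm $i$ in block $i$. Define $\Delta$ and $J$ as before, with ties broken uniformly at random. In this section, put $q=2^{-K}/K$ and $\ell=\sigma q^{3/2}/4$.

*Upper bound.* Fix any $\phi$ and any arm $i$. By symmetry, with probability at least $2^{-K}$, arm $i$ has a nonnegative score and all other arms have nonpositive scores. So greedy play pulls arm $i$ with probability at least $q$.

Let $v=\theta-\phi$. On the event that arm $i$ is pulled, $\langle X_i,v_i\rangle$ has a sub-probability density bounded by $1/(\sigma\|v_i\|)$. By (F3), its second moment on this event is at least $q^3\sigma^2\|v_i\|^2/12$. Summing over $i$ gives $J\ge\ell^2\|v\|^2$.

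For $\theta\in\Theta^K$, the scores are independent with densities at most $2/\sigma$. So parts 2 and 3 of Lemma 1 hold at $\theta$ with the present $\ell$. As in Section A.1, this gives $\Delta\le4\|v\|^2/\ell\le4J/\ell^3$ for all $\phi$.

Run Algorithm 1 on $\mathbb B^K$ with path experts only, always playing greedily. Use $\rho^2$-nets of size at most $(3\sqrt K/\rho^2)^{Kp}$. All predicted rewards remain in $[-1,1]$, so the proofs of Lemma 3(1) and (11) apply. For $n\ge4/\ell$, they give $\mathbb E\sum_tJ_t\le CKpD\log n$. The regret is therefore at most
$$C\ell^{-3}KpD\log n\le e^{C_pK}D\log n .$$

*Lower bound.* Let $\theta_i=e_1$ for all $i$. Let $\phi$ agree with $\theta$, except that $\phi_1=e_1/2$. Under $\phi$, arm 1 is best only if every other arm has first coordinate below $\lambda/4$. Hence
$$\ell^2/4\le J\le(3/4)^{K-1}.$$

Consider the event that arm 1 has first coordinate above $\lambda/2-\lambda/(16K)$, while the largest first coordinate among the other arms lies in $(\lambda/4,\ \lambda/2-\lambda/(8K))$. It has probability at least
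$$\frac1{16K}\Big[\Big(1-\frac1{8K}\Big)^{K-1}-\Big(\frac34\Big)^{K-1}\Big]\ge\frac1{128K}.$$
On this event, following $\phi$ loses at least $\lambda/(16K)$ under $\theta$. So $\Delta\ge c\lambda/K^2$, and $\Delta/J\ge c_p(5/4)^K$.

The proof of Lemma 4 uses only bounded mean rewards, Gaussian noise, independence across rounds, and Lemma 1(3) at $\phi$. It therefore applies here once $n\ge e^{C_pK}$. ∎

## C Proof of Theorem 5

Fix $1/4\le\|\phi\|\le1$ and $\theta\in\Theta$. Write
$$u=\phi/\|\phi\|,\qquad\theta=\beta u+\gamma u',\qquad v=\theta-\phi,$$
where $u'\perp u$ is a unit vector and $\gamma\ge0$. Let $s$ and $H$ be as in Lemma 2.

If $s\le\varepsilon_0H$, then $\Delta/J\le C/h$ by (2). Otherwise $s\ge c\,h(u)$, and so
$$J\ge s^2\ge c\,s\,h(u)\ge c\,h(u)^2.\tag{13}$$
Since $\Delta\le2$ and $h\le1$, this proves that $\bar\kappa\le C/h^2$ for every $\nu$.

Define
$$m(v)=\mathbb E\max_i\langle X_i-\mathbb EX_1,v\rangle,\qquad\bar m=\max_{\|u\|=1}m(u).$$
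The scores have density at most $1/\sigma$, so $m(u)\ge\frac12\mathbb E|\langle X_1-X_2,u\rangle|\ge c\sigma$.

### C.1 Cubes

Here $\sigma=\lambda/\sqrt{12}$. We have $h\ge\ell$ and $h(e_1)\le\lambda/K$, so $h\asymp\lambda/K$. Hoeffding's lemma and the diameter of the cube give
$$\bar m\le C\lambda\min\{\sqrt{\log K},\sqrt p\}.$$

Write $\beta_\pm=\max\{\pm\beta,0\}$. The cube is symmetric about its mean, and $\langle X_\theta-X_\phi,u\rangle\le0$. Hence
$$\Delta\le2m(\theta-\beta_+u)\le2\beta_-m(u)+2\gamma\bar m.\tag{14}$$

For the upper bounds on $\bar\kappa$, we may assume that (13) holds. By (F1) and (F2), the pair $(\langle X_u,u\rangle,\langle X_u,u'\rangle)$ has density at most $CK/\sigma^2$. By (F3), the covariance determinant of $(\langle X_u,u\rangle,\langle X_u,v\rangle)$ is then at least $c\gamma^2\sigma^4/K^2$. This determinant is also at most $h(u)^2s^2$. So (13) gives
$$J\ge c\gamma\sigma^2/K.\tag{15}$$

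*Positive cube.* The variable $\langle X_u,u\rangle$ is log-concave, so its density at its mean is at least $c/h(u)$. That density is also at most $K$ times the density of $\langle X_1,u\rangle$ at the same point. By (F1) and (F2), it is thus at most $CK\sigma^{-1}e^{-cm(u)/\sigma}$. Therefore
$$\frac{m(u)}{h(u)^2}\le\frac{CK^2}{\sigma^2}\,m(u)\,e^{-2cm(u)/\sigma}\le\frac{CK^2}\sigma .$$
Together with (13)–(15), this gives
$$\bar\kappa\le C\Big(\frac K\sigma+\frac{K^2}\sigma+\frac{K\bar m}{\sigma^2}\Big)\le\frac{CK^2}\lambda .$$

Conversely, take $\phi=-e_1$ and $\theta=e_1$. The moments of the minimum and maximum of $K$ uniform variables give
$$\Delta=\lambda\,\frac{K-1}{K+1},\qquad J=\frac{8\lambda^2}{(K+1)(K+2)},\qquad\frac\Delta J=\frac{(K-1)(K+2)}{8\lambda}.$$
Thus $\kappa\asymp\bar\kappa\asymp K^2/\lambda$.

*Centered cube.* If $\beta_-m(u)\le2\gamma\bar m$, then (14) and (15) give $\Delta/J\le CK\bar m/\sigma^2$. Otherwise $\beta<0$ and $\Delta\le3m(u)$. Since $\nu$ is centered,
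$$\sqrt J\ge|\mathbb E\langle X_u,v\rangle|\ge(|\beta|+\|\phi\|)m(u)-\gamma\bar m\ge m(u)/4,$$
so $\Delta/J\le C/\sigma$. In all cases,
$$\bar\kappa\le CK\sqrt p/\lambda\le Cp/h .$$

Conversely, take $\phi=\frac34e_1$ and $v=(c/K)e_2$ with a small universal $c$. The second coordinate of $X_\phi$ is centered and independent of the first. So $J=s^2=s_\perp^2=c^2\sigma^2/K^2$, and $s\le\varepsilon_0H$. Lemma 2 gives $\Delta/J\ge cK/\lambda$.

The formulas with universal constants now follow from Theorems 2 and 3.

### C.2 Balls

In this subsection, constants may depend on $p$. Put $\eta=K^{-2/(p+1)}$. Let $Y\in[0,1]$ be the depth of $X_u$ below the supporting hyperplane with normal $u$.

A single draw has depth at most $t$ with probability $\pi(t)\asymp t^{(p+1)/2}$, and $\mathbb P(Y>t)=(1-\pi(t))^K$. This gives $\mathbb EY^2\le C\eta^2$. It also shows that, for a small constant $c_1$, both events $\{Y\le c_1\eta\}$ and $\{2c_1\eta\le Y\le1/2\}$ have probability bounded below. Therefore
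$$h\asymp\eta,\qquad\mathbb EY^2\asymp\eta^2,\qquad\mathbb E[Y(1-Y)]\asymp\eta .$$
By rotational symmetry, $m(u)=m$ does not depend on $u$, and $m\asymp1$.

*Ball centered at $e_1/2$.* The pair $\phi=-e_1$, $\theta=e_1$ has $\Delta=2m$ and $J=4\mathbb EY^2$. So $\kappa\ge c/\eta^2$, which matches the general bound $\bar\kappa\le C/h^2$.

*Ball centered at $0$.* Given $Y$, the component of $X_u$ orthogonal to $u$ is uniform on a centered $(p-1)$-dimensional ball of squared radius $Y(1-Y)$. Put $\tau^2=\mathbb E[Y(1-Y)]/(p+1)\asymp\eta$. Then
$$\Delta=m(\|\theta\|-\beta),\qquad J=(\beta-\|\phi\|)^2\,\mathbb E\langle X_u,u\rangle^2+\gamma^2\tau^2.$$
If $\beta\ge0$, then $\|\theta\|-\beta\le2\gamma^2$, so $\Delta/J\le2m/\tau^2$. If $\beta<0$, then $J\ge m^2/16$, so $\Delta/J\le32/m$. The pair $\phi=u/2$, $\theta=(u+u')/2$ has $\Delta/J\asymp1/\eta$. Hence $\kappa\asymp\bar\kappa\asymp1/\eta$.

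### C.3 Polynomial Horizons

In each of the four cases, the pair exhibited above has $\Delta/J\ge c_p\bar\kappa\ge c_p'$ and $J\ge c_pK^{-2}$. For $n\ge K^{C_p}$ with $C_p$ large enough, Lemma 4 therefore gives $R^*(T,D)\ge c_p\kappa D\log n$. The matching upper bound is (3). ∎
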